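\documentclass[12pt,journal,draftclsnofoot,onecolumn]{IEEEtran}
\usepackage{amsmath,amssymb,amsthm,cite}
\newtheorem{Theorem}{Theorem}
\newtheorem{Lemma}{Lemma}
\newtheorem{Definition}{Definition}
\newtheorem{Assumption}{Assumption}
\theoremstyle{definition}
\newtheorem{Example}{Example}
\DeclareMathOperator*{\argmax}{argmax}
\DeclareMathOperator{\sgn}{sgn}
\newcommand{\E}{\mathbb{E}}

\begin{document}

\title{On Short Proofs of the Convergence Rates in Learning Temporally Fair Schedulers}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
Threshold based strategies schedule users optimally under temporal fairness constraints, but their thresholds must be learned from the channel. Shirani, Shahsavari, and Erkip stated two results on this problem: the thresholds cannot be estimated faster than $1/\sqrt t$ from $t$ observations, and a fair scheduler can approach the optimal utility from above. In this work, both are given short proofs. The first is derived from a two-point identity. It holds for biased and unbiased estimators alike, provided that the channel class contains a smooth family, indexed by a threshold, with finite Fisher information. Under a continuity condition, the same identity gives the Cram\'er--Rao bound for unbiased estimators. The second is derived from one telescoping inequality for an explicit scheduler, with no threshold estimator and no scheduling epochs. It requires feasible demands, a positive cost of fairness, and moment conditions which bounded utilities satisfy. Examples show that the original statements fail without conditions of these kinds.
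\end{abstract}

\section{Introduction}

An opportunistic scheduler observes the channel in each time-slot and decides which users to activate. Under temporal fairness, the long-run fraction of slots given to each user must lie in a prescribed interval. The best utility is then attained by a \emph{threshold based strategy} (TBS), which adds a fixed offset for each user to the instantaneous utilities and activates the best set of users \cite{LCS,SSE19}. The right offsets depend on channel statistics that the base station (BS) does not know.

Shirani, Shahsavari, and Erkip \cite{source} studied the rate of convergence (RoC) of the resulting learning problem. Their Theorem~2 is a Fisher information bound on the error in estimating a threshold, with the conclusion that the threshold RoC satisfies $\alpha^*\le\frac12$. Their Theorem~3 asserts that the average utility of some fair scheduler eventually stays at or above the optimum, so that the utility RoC is $\zeta^*=\infty$.

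In this paper, we prove both results by direct arguments.

For the thresholds, \cite{source} invokes a Cram\'er--Rao bound. This covers unbiased estimators, whereas $\alpha^*$ is a supremum over all estimators. We use only the Cauchy--Schwarz inequality at two parameter values. For a smooth family with bounded Fisher information, it shows that the parameters at which an estimator is too accurate are separated from one another, and hence countable.

For the utility, the proof in \cite{source} has three stages. It assumes a threshold estimator with a uniform polynomial rate, converts threshold error into utility loss, and alternates greedy and fair scheduling over geometrically growing epochs. We remove all three. Our scheduler sets each threshold to the user's service deficit divided by $\sqrt t$, with the demands loosened by $t^{-1/4}$. Summing one inequality gives both its fairness and its utility surplus. The hypotheses of \cite{source} that $\alpha^*>0$ and that the channel class is compact and smooth are not needed. We do need fairness to have a positive cost, as does the proof in \cite{source}. We also need a finite mean for the surplus in expectation, a finite variance for the almost sure surplus, and finite moments of all orders for $\zeta^*=\infty$.

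\textit{Notation:} We write $[n]=\{1,\dots,n\}$ and $|x|_+=\max(x,0)$. The Euclidean and $L^2$ norms are denoted by $\|\cdot\|$, and $\|\cdot\|_1$, $\|\cdot\|_\infty$ have their usual meanings. The function $\sgn$ acts on each coordinate, with $\sgn 0=0$.

\section{Preliminaries}

\subsection{System Model}

There are $n$ users. The sets of users that may be active together are called virtual users, and their incidence vectors are $a_1,\dots,a_m\in\{0,1\}^n$. Activating virtual user $j$ in slot $t$ earns the utility $R_{j,t}$. The performance vectors $R_t=(R_{1,t},\dots,R_{m,t})$ are independent copies of a vector $R$, whose density $f$ belongs to a class $\mathcal P$. The temporal demands form a box $W=\prod_{i\in[n]}[\underline w_i,\overline w_i]\subseteq[0,1]^n$.

\begin{Definition}[\textbf{Fair Scheduler}]
A scheduler chooses $J_t\in[m]$, possibly at random, after observing $R_1,\dots,R_t$. Its temporal shares and average utility are
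\[
A_t=\frac1t\sum_{s=1}^t a_{J_s},\qquad U_t=\frac1t\sum_{s=1}^t R_{J_s,s}.
\]
It is fair if $\operatorname{dist}(A_t,W)\to0$ almost surely. The demands are feasible if a fair scheduler exists. The optimal utility $U^*$ is the supremum, over fair schedulers, of the essential supremum of $\liminf_t U_t$. The cost of fairness is
\[
\epsilon=\E\max_{j}R_{j,1}-U^*.
\]
\end{Definition}

\begin{Definition}[\textbf{TBS}]
The TBS with threshold vector $\lambda\in\mathbb R^n$ chooses in each slot an index $j$ that maximizes $R_{j,t}+\lambda\cdot a_j$.
\end{Definition}

\subsection{Prior Literature}

The optimality of TBSs, and stochastic approximation algorithms for finding an optimal threshold vector $\lambda^*$, are treated in \cite{LCS,SSE19}. Our proofs do not rely on these results.

The definition of $\alpha^*$ fixes the density before $t$ tends to infinity. A minimax bound, whose worst density may change with $t$, therefore does not settle it. The relevant theory is that of superefficiency. Le Cam \cite{LeCam} and Bahadur \cite{Bahadur} showed that points of superefficiency form a null set. The closest result to ours is due to Vovk \cite{Vovk}, who showed that they form a countable set under a weak uniform version of local asymptotic normality. We take from his proof the idea of matching the sample size to the distance between two parameters. By giving up his sharp constant, we avoid Gaussian approximation and hypothesis testing. In their place we use a Hellinger two-point inequality. Such inequalities, and the recovery of the Cram\'er--Rao bound as their limit, are known; see \cite[Lemma 2.1]{DSH} and \cite{DSH2}.

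The idea that a vanishing amount of unfairness buys a utility surplus is due to \cite{source}. Our scheduler is of the drift-plus-penalty type \cite{Neely}, with the $1/\sqrt t$ scaling of dual averaging \cite{Nesterov}. Mahdavi, Jin, and Yang \cite{MJY} and Liu, Li, Shi, and Ying \cite{LLSY} \emph{tighten} long-term constraints in order to eliminate violations, and the recursion in \cite{LLSY} is the closest to ours. We reverse the sign of this perturbation in order to eliminate the utility shortfall.

\subsection{Rates of Convergence}

As in \cite{source}, the threshold RoC is considered when each $f\in\mathcal P$ determines a unique $\lambda^*$, after normalization if necessary.

\begin{Definition}[\textbf{Threshold RoC and Utility RoC}]
The threshold RoC $\alpha^*$ is the supremum of all $\alpha$ for which some estimators $\widehat\lambda_t=\widehat\lambda_t(R_1,\dots,R_t)$ satisfy
\[
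\E\|\widehat\lambda_t-\lambda^*\|^2=O(t^{-2\alpha})\quad\text{for every } f\in\mathcal P.
\]
The utility RoC $\zeta^*$ is the supremum of all $\zeta$ for which some scheduler is fair and satisfies
\[
\E|U^*-U_t|_+=O(t^{-\zeta})\quad\text{for every } f\in\mathcal P.
\]
The implied constants may depend on $f$.
\end{Definition}

In \cite{source}, finite limits are required in place of the $O(\cdot)$ bounds. Our conclusions hold under either convention.

\section{Bounds on the Rates of Convergence}

\subsection{Threshold Rate of Convergence}

In the genie-assisted setup of \cite{source}, all model parameters but one are known, and the remaining one is locally in one-to-one correspondence with a threshold $\lambda_k^*$. The unknown densities can thus be indexed by that threshold. In this subsection and in Appendix~\ref{app:one}, $\lambda$ denotes the scalar $\lambda_k^*$, which ranges over a bounded open interval $\mathcal B$.

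Let $X_1,\dots,X_t$ be the independent observations given to the estimator, each with density $f_\lambda$ with respect to a fixed $\sigma$-finite measure. Two choices are of interest. One is $X_s=R_s$. The other is the scalar statistic of \cite{source},
\[
\widetilde R_s=\max_{j:\,a_{j,k}=1}\Big(R_{j,s}+\sum_{i\ne k}\lambda_i^*a_{j,i}\Big)-\max_{j:\,a_{j,k}=0}\Big(R_{j,s}+\sum_{i\ne k}\lambda_i^*a_{j,i}\Big),
\]
in which the other thresholds are treated as known.

\begin{Assumption}\label{as:smooth}
On a set that does not depend on $\lambda$, the density $f_\lambda(x)$ is positive and continuously differentiable in $\lambda$, and it vanishes elsewhere. The Fisher information $I(\lambda)=\E_\lambda(\partial_\lambda\ln f_\lambda(X_1))^2$ is at most $K$ on $\mathcal B$, where $0<K<\infty$.\footnote{To conclude $\alpha^*\le\frac12$, finiteness of $I$ is enough. By Fatou's lemma the sets $\{I\le K\}$ are closed, so by Baire's theorem one of them contains an interval, which can serve as $\mathcal B$.}
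\end{Assumption}

For an estimator $T_t=T_t(X_1,\dots,X_t)$, let $e_t(\lambda)=(\E_\lambda(T_t-\lambda)^2)^{1/2}$. Let $p_\lambda$ be the joint density of the $t$ observations.

\begin{Lemma}\label{lem:two}
Under Assumption~\ref{as:smooth}, let $\lambda<\mu$ be points of $\mathcal B$, let $d=\mu-\lambda$, and suppose that $I\le L$ on $[\lambda,\mu]$. If $e_t(\lambda)$ and $e_t(\mu)$ are finite, then
\begin{equation}\label{eq:two}
d\,\Big(1-\frac{tLd^2}{8}\Big)\le e_t(\lambda)+e_t(\mu).
\end{equation}
If $T_t$ is unbiased, the right side may be multiplied by $d\sqrt{tL}/2$.
\end{Lemma}

\begin{Theorem}\label{th:one}
Let Assumption~\ref{as:smooth} hold.
\begin{enumerate}
\item[(i)] For any estimators $(T_t)$ and all but countably many $\lambda\in\mathcal B$,
\[
e_t(\lambda)^2\ge\frac1{8Kt}\quad\text{for infinitely many } t.
\]
In particular, if $\mathcal P$ contains such a family with $X_s=R_s$, then $\alpha^*\le\frac12$.
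\item[(ii)] Let $T_t$ be unbiased with $e_t(\lambda)<\infty$. Suppose either that $e_t$ and $I$ are continuous at $\lambda$, or that $\int p_\lambda$ and $\int T_tp_\lambda$ may be differentiated under the integral sign at $\lambda$. Then
\[
e_t(\lambda)^2\ge\frac1{tI(\lambda)}.
\]
\end{enumerate}
\end{Theorem}
\begin{proof}
Appendix~\ref{app:one}.
\end{proof}

Part (ii) with $X_s=\widetilde R_s$ is the inequality of \cite[Theorem 2]{source}, and part (i) contains its conclusion about $\alpha^*$. The second alternative in (ii) is the usual Cram\'er--Rao regularity condition, which \cite{source} leaves implicit. The information is printed there as $\E\,\partial_\lambda^2\ln f_\lambda$. We read this with the customary minus sign, so that it equals $I(\lambda)$ whenever $\int f_\lambda$ may be differentiated twice under the integral sign.

\subsection{Utility Rate of Convergence}

From here on, $\lambda$ is again a vector. Let $w(\lambda)$ have coordinates $\underline w_i$ if $\lambda_i\ge0$ and $\overline w_i$ otherwise, so that $w(\lambda)$ minimizes $\lambda\cdot w$ over $W$.

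\begin{Definition}[\textbf{Deficit Scheduler}]
Start with $D_0=0\in\mathbb R^n$. In slot $t$, set
\begin{align}
\lambda_t&=D_{t-1}/\sqrt t,\qquad J_t\in\argmax_{j\in[m]}\,(R_{j,t}+\lambda_t\cdot a_j),\nonumber\\
D_t&=D_{t-1}+w(\lambda_t)-t^{-1/4}\sgn\lambda_t-a_{J_t},\label{eq:rule}
\end{align}
breaking ties by the smallest index.
\end{Definition}

The vector $D_t$ records demand minus service, and the term $t^{-1/4}\sgn\lambda_t$ loosens the demands. The rule uses no knowledge of $f$ or $\mathcal P$. To analyze it, define
\[
F(\lambda,r)=\max_j\,(r_j+\lambda\cdot a_j),\qquad g(\lambda)=\E F(\lambda,R),\qquad G(\lambda)=g(\lambda)-\lambda\cdot w(\lambda).
\]
The next lemma is weak duality, together with the gain from loosening the demands by $\delta$.

\begin{Lemma}\label{lem:dual}
Suppose that the demands are feasible and $\E\|R\|_\infty<\infty$. For each $\lambda$, every fair scheduler satisfies $\limsup_tU_t\le G(\lambda)$ almost surely. Moreover, $\epsilon\ge0$ and
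\begin{equation}\label{eq:dual}
G(\lambda)+\delta\|\lambda\|_1\ge U^*+\delta\epsilon,\qquad 0\le\delta\le1.
\end{equation}
\end{Lemma}

\begin{Theorem}\label{th:two}
Suppose that the demands are feasible and $\E\|R\|_\infty<\infty$. Then the deficit scheduler is fair. If also $\epsilon>0$, the following hold.
\begin{enumerate}
\item[(i)] $\E U_t>U^*$ for every $t>(4n/\epsilon)^4$.
\item[(ii)] If $\E\|R\|_\infty^2<\infty$, then almost surely $U_t>U^*$ for all large $t$, and $U_t\to U^*$.
\item[(iii)] If $\E\|R\|_\infty^p<\infty$ for some $p\ge2$, then $\E|U^*-U_t|_+=O(t^{-(p+1)/4})$.
\end{enumerate}
In particular, $\zeta^*=\infty$ if every $f\in\mathcal P$ has feasible demands, $\epsilon>0$, and finite moments of all orders.
\end{Theorem}
\begin{proof}
Appendix~\ref{app:two}.
\end{proof}

Parts (ii) and (iii) give the two conclusions of \cite[Theorem 3]{source}. Part (i) gives, at every large $t$, the bound in expectation that \cite[Appendix B]{source} derives at the ends of epochs. The condition $\epsilon>0$ is absent from the statement in \cite{source} but is assumed in its proof. That statement also asks for ``bounded'' densities. If this means bounded utilities, as with capped rates, all our moment conditions hold. If it means only that $f$ is a bounded function, the claim $\zeta^*=\infty$ is false by Example~\ref{ex:tail}.

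\section{Examples}

The following examples show why the conditions made explicit above cannot simply be dropped. They play no part in the proofs.

\begin{Example}[\textbf{Choice of Observation}]
Let exactly one of two users be active, with demands $(\frac12,\frac12)$ and $\lambda_2^*=0$. Let $R_{1,t}$ be uniform on $[\theta-\frac12,\theta+\frac12]$ and let $R_{2,t}$ be an independent standard normal variable. Then $\lambda_1^*=-\theta$, and $\widetilde R_t=R_{1,t}-R_{2,t}$ has a smooth positive density with information at most $1$. Yet the midrange of $R_{1,1},\dots,R_{1,t}$ is unbiased for $\theta$ with variance $1/(2(t+1)(t+2))$. The information must therefore be that of the data which the estimator actually sees.
\end{Example}

\begin{Example}[\textbf{Regularity}]
For $|\lambda|<1$, consider the mixture
\[
(1-\lambda^4)\,\mathcal N\Big(\frac\lambda2,1\Big)+\lambda^4\,\mathcal N\Big(\frac{1+\lambda^4}{2\lambda^3},1\Big),
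\]
with the second term omitted at $\lambda=0$. Its density is smooth in $\lambda$ at every $x$, its mean is $\lambda$, and $I(0)=\frac14$. The unbiased estimator $X_1$ has variance $1<1/I(0)$ at $\lambda=0$. Smoothness of the density alone thus does not imply the Cram\'er--Rao bound.
\end{Example}

For the next two examples, put $Y_s=\max_jR_{j,s}$. Every scheduler satisfies $tU_t\le Y_1+\dots+Y_t$, and $\E Y_1=U^*+\epsilon$.

\begin{Example}[\textbf{Zero Cost of Fairness}]
Let $\mathcal P$ consist of one smooth, compactly supported density, and let the demands equal the shares of the greedy rule. Then $\epsilon=0$. By the central limit theorem, there is $c>0$ such that every scheduler has $P(U_t\le U^*-t^{-1/2})\ge c$ for all large $t$. Hence $U_t<U^*$ infinitely often with positive probability, and $\zeta^*\le\frac12$.
\end{Example}

\begin{Example}[\textbf{Heavy Tails}]\label{ex:tail}
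Start from a smooth, compactly supported density with $\epsilon>0$. In each slot, add to all the utilities one independent Student variable with three degrees of freedom. The new density is bounded and smooth. For large $t$, the event $Y_1\le-(\epsilon+2)t$ has probability at least $ct^{-3}$. The independent event $Y_2+\dots+Y_t\le(\E Y_1+1)t$ has probability at least $\frac12$. Together they force $U_t\le U^*-1$, so $\zeta^*\le3$.
\end{Example}

\section{Conclusion}

We have given direct proofs of the two convergence results of \cite{source}. For smooth families with finite Fisher information, a two-point identity limits every threshold estimator to the rate $1/\sqrt t$. For feasible demands with a positive cost of fairness and utilities with finite moments, a telescoping inequality shows that one explicit scheduler is fair and approaches the optimal utility from above.

\begin{appendices}

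\section{Proofs of Lemma \ref{lem:two} and Theorem \ref{th:one}}\label{app:one}

\begin{proof}[Proof of Lemma~\ref{lem:two}]
Put $\rho=\int\sqrt{f_\lambda f_\mu}\in[0,1]$. Since $\int(\partial_s\sqrt{f_s})^2=I(s)/4$, the Cauchy--Schwarz inequality gives
\[
2(1-\rho)=\int\Big(\int_\lambda^\mu\partial_s\sqrt{f_s}\,ds\Big)^2\le d\int_\lambda^\mu\frac{I(s)}4\,ds\le\frac{Ld^2}4.
\]
The unit vectors $u=\sqrt{p_\lambda}$ and $v=\sqrt{p_\mu}$ in $L^2$ therefore satisfy
\[
\langle u,v\rangle=\rho^t\ge1-t(1-\rho)\ge1-\frac{tLd^2}8,\qquad\text{and so}\qquad\|u-v\|\le\frac{d\sqrt{tL}}2.
\]
Now use the identity
\[
d\,\langle u,v\rangle=\big\langle(T_t-\lambda)u,\,v\big\rangle-\big\langle(T_t-\mu)v,\,u\big\rangle.
\]
The vectors $(T_t-\lambda)u$ and $(T_t-\mu)v$ have norms $e_t(\lambda)$ and $e_t(\mu)$, which proves \eqref{eq:two}. If $T_t$ is unbiased, they are orthogonal to $u$ and to $v$, respectively. The second arguments $v$ and $u$ may then be replaced by $v-u$ and $u-v$, which gives the extra factor.
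\end{proof}

\begin{proof}[Proof of Theorem~\ref{th:one}]
(i) Let $S_N$ be the set of $\lambda\in\mathcal B$ such that $e_t(\lambda)^2<1/(8Kt)$ for all $t\ge N$. Suppose that two points of $S_N$ are at distance $0<d\le2/\sqrt{KN}$. Choose $t=\lfloor4/(Kd^2)\rfloor$, so that $t\ge N$ and $2\le tKd^2\le4$. Then \eqref{eq:two} gives $d/2<2/\sqrt{8Kt}$, that is, $tKd^2<2$, a contradiction. Hence each $S_N$ is finite and $\bigcup_NS_N$ is countable.

Given any estimators $\widehat\lambda_t$ of the threshold vector, apply this to their $k$th coordinates. For some $f\in\mathcal P$, the sequence $t^{2\alpha}\E\|\widehat\lambda_t-\lambda^*\|^2$ is then unbounded for every $\alpha>\frac12$. Thus $\alpha^*\le\frac12$.

(ii) Under the first alternative, apply the unbiased case of Lemma~\ref{lem:two} with $L=\sup_{[\lambda,\mu]}I$. Dividing by $d$ and letting $\mu\downarrow\lambda$ gives $1\le e_t(\lambda)\sqrt{tI(\lambda)}$.

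Under the second alternative, the textbook argument applies. Differentiating $\int p_\lambda=1$ and $\int T_tp_\lambda=\lambda$ shows that $S=\partial_\lambda\ln p_\lambda$ satisfies $\E_\lambda S=0$ and $\E_\lambda[(T_t-\lambda)S]=1$. As $S$ is a centered sum of $t$ independent and identically distributed terms, $\E_\lambda S^2=tI(\lambda)$. The Cauchy--Schwarz inequality gives the claim.
\end{proof}

\section{Proofs of Lemma \ref{lem:dual} and Theorem \ref{th:two}}\label{app:two}

\begin{proof}[Proof of Lemma~\ref{lem:dual}]
Every scheduler satisfies
\[
U_t+\lambda\cdot A_t\le\frac1t\sum_{s\le t}F(\lambda,R_s).
\]
The right side tends to $g(\lambda)$ almost surely by the strong law of large numbers. Fairness gives $\liminf_t\lambda\cdot A_t\ge\lambda\cdot w(\lambda)$. This proves the first claim, and with it $G(\lambda)\ge U^*$ and $\epsilon=G(0)-U^*\ge0$.

The coordinates of $a_j-w(\lambda)$ lie in $[-1,1]$, so $G(\lambda)+\|\lambda\|_1\ge G(0)=U^*+\epsilon$. Averaging this with $G(\lambda)\ge U^*$, with weights $\delta$ and $1-\delta$, gives \eqref{eq:dual}.
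\end{proof}

\begin{proof}[Proof of Theorem~\ref{th:two}]
Put
\[
\xi_s=F(\lambda_s,R_s)-g(\lambda_s),\qquad Z_t=\sum_{s\le t}\xi_s,\qquad V_t=\frac{\|D_t\|^2}{2\sqrt t},\qquad V_0=0.
\]
Since $\lambda_s$ is determined by the earlier slots, $Z_t$ is a martingale with mean zero. Since $|F(\lambda,r)-F(\lambda,0)|\le\|r\|_\infty$, its increments satisfy
\begin{equation}\label{eq:xi}
|\xi_s|\le\|R_s\|_\infty+\E\|R\|_\infty.
\end{equation}

The increment $\Delta_s=D_s-D_{s-1}$ has coordinates in $[-2,2]$, so
\[
\lambda_s\cdot\Delta_s=\frac{\|D_s\|^2-\|D_{s-1}\|^2-\|\Delta_s\|^2}{2\sqrt s}\ge V_s-V_{s-1}-\frac{2n}{\sqrt s}.
\]
By the choice of $J_s$, we have $R_{J_s,s}=F(\lambda_s,R_s)-\lambda_s\cdot a_{J_s}$. Substituting for $a_{J_s}$ from \eqref{eq:rule} and using \eqref{eq:dual} with $\delta=s^{-1/4}$ gives
\begin{align*}
R_{J_s,s}&=G(\lambda_s)+s^{-1/4}\|\lambda_s\|_1+\lambda_s\cdot\Delta_s+\xi_s\\
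&\ge U^*+\epsilon s^{-1/4}+V_s-V_{s-1}-2n/\sqrt s+\xi_s.
\end{align*}
Summing over $s\le t$ yields
\begin{equation}\label{eq:key}
t\,(U_t-U^*)\ \ge\ \epsilon t^{3/4}-4n\sqrt t+V_t+Z_t.
\end{equation}
All the claims follow from this inequality.

\emph{Fairness.} By \eqref{eq:xi} and the strong law, $tU_t$ and $Z_t$ are $O(t)$ almost surely. So \eqref{eq:key} gives $V_t=O(t)$, that is, $\|D_t\|=O(t^{3/4})$. Summing \eqref{eq:rule} gives
\[
A_t=\frac1t\sum_{s\le t}w(\lambda_s)-\frac1t\sum_{s\le t}s^{-1/4}\sgn\lambda_s-\frac{D_t}t.
\]
The first term lies in the convex set $W$, and the other two are $O(t^{-1/4})$.

(i) Drop $V_t\ge0$ from \eqref{eq:key} and take expectations.

(ii) By \eqref{eq:xi}, the martingale $\sum_s s^{-3/4}\xi_s$ is bounded in $L^2$, so it converges almost surely. Kronecker's lemma gives $Z_t=o(t^{3/4})$, and the right side of \eqref{eq:key} is eventually positive.

For the limit, let $G_*=\inf_\lambda G(\lambda)\ge U^*$. The derivation of \eqref{eq:key} remains valid with $(G_*,0)$ in place of $(U^*,\epsilon)$, so $\liminf_tU_t\ge G_*$. Lemma~\ref{lem:dual} gives $\limsup_tU_t\le G_*$. Thus $U_t\to G_*$, and $G_*\le U^*$ because the scheduler is fair.

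(iii) We use the following moment inequality \cite{DFJ}: for $p\ge2$, a martingale with $Z_0=0$ and increments $\xi_s$ satisfies $\E|Z_t|^p\le C_p\,t^{p/2}\max_{s\le t}\E|\xi_s|^p$, where $C_p$ depends only on $p$. By \eqref{eq:xi}, this bound is $O(t^{p/2})$. Put $b_t=\epsilon t^{3/4}/2$. For $t\ge(8n/\epsilon)^4$, inequality \eqref{eq:key} gives
\[
t\,|U^*-U_t|_+\le|-Z_t-b_t|_+\le\frac{|Z_t|^p}{b_t^{\,p-1}}.
\]
Taking expectations, $\E|U^*-U_t|_+=O(t^{p/2-1-3(p-1)/4})=O(t^{-(p+1)/4})$.

The scheduler depends on neither $f$ nor $p$. Hence $\zeta^*=\infty$ when these hypotheses hold for every $f\in\mathcal P$ and every $p$.
\end{proof}

\end{appendices}

\end{document}
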